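# On the Optimal Regret of Gradient Methods over Benign Nonconvex Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods solve many nonconvex problems globally because the landscape has no spurious stationary points. We ask whether this property also yields low regret against an adversary, as is now known for online PCA. For smooth payoffs whose averages are gradient dominated with parameter $\kappa$, we show that the optimal regret of query-efficient algorithms over $T$ rounds is $\Theta(T\min\{1,\kappa/\log T\})$. Thus accuracy $\epsilon$, which takes $O(\kappa/\epsilon)$ gradient steps offline and polynomially many rounds on i.i.d. data, takes $2^{\Theta(\kappa/\epsilon)}$ adversarial rounds.

The upper bound is attained by a gradient method with nearly linear memory and runtime. The lower bound holds in dimension $O(\log^3T)$, for payoffs with a common maximizer, against learners with unlimited memory and polynomially many queries to all past payoffs. If injective one-way functions exist, the same regret is forced on polynomial-time learners that receive the code of every payoff. We also obtain sublinear regret, with nearly linear memory, for general landscapes with strict saddle points.

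## 1 Introduction

Global guarantees in nonconvex optimization usually come from a property of the landscape. One shows that every point with a small gradient, and possibly with no direction of positive curvature, is nearly a global maximum [9, 10]. Such a landscape is called *benign*. Once it is established, general theorems give efficient algorithms for both offline and i.i.d. data.

No comparable theorem is available for adversarial data. Here a learner predicts $w_t$ before the payoff $f_t$ is revealed, and is measured by
$$\mathrm{regret}:=\sup_w\sum_{t=1}^Tf_t(w)-\sum_{t=1}^Tf_t(w_t).$$

Garber [8] asked whether nonconvex gradient ascent minimizes regret for online PCA. He proved that it does, from a warm start, when the average of every block of data is near a fixed covariance with an eigengap, and he called for such guarantees beyond PCA. The PCA question has since been settled: fixed step sizes fail [19], while a random step size gives $\tilde O(\sqrt T)$ regret [5]. The latter proof uses the fact that the unnormalized iterate is a polynomial in the step size. It leaves open the general question:

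> *Is a benign landscape enough for efficient regret minimization, and at what rate?*

We show that it is enough, and that the price is exponential. For gradient-dominated payoffs, the best average regret after $T$ rounds has the order of the error bound of $\log T$ offline gradient steps. In particular, no efficient algorithm guarantees regret $\mathrm{poly}(d,\kappa)\,T^{1-c}$ for any $c>0$, where $d$ is the dimension. The fast rate for PCA therefore cannot be explained by the absence of spurious stationary points alone.

### 1.1 Related work

For general nonconvex payoffs, gradient methods are known to satisfy local notions of regret [14, 2]. Bounds against the global optimum have been obtained from a convex reparameterization with a compatible geometry [11, 3], or from an oracle that globally optimizes linearly perturbed sums of payoffs [1, 18]. A benign landscape does not supply that oracle, since the perturbation can create spurious maxima.

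Pedramfar et al. [16] separate offline from online optimization for a class whose members are easy but whose sums can be hard. In our lower bound every convex combination of the payoffs is easy.

The closest precursors are the separations of Hazan and Koren [13], for experts with an optimization oracle, and of Blum [4], between PAC and mistake-bound learning. From them we take the idea of hidden actions that stay optimal until a given date. Those works involve no landscape. Our main task is to hide such actions in smooth functions without creating a spurious stationary point in any mixture. The product terms we use to reveal coordinates follow Carmon et al. [6].

Our algorithms run lazy learners on nested time scales, an architecture introduced for swap regret by Dagan et al. [7] and Peng and Rubinstein [17]. Updating once per block with the averaged gradient follows [8].

## 2 Assumptions and Results

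### 2.1 Benign sequences

The decision set is $\mathbb R^d$ or a complete $d$-dimensional Riemannian manifold, such as a sphere. We write $\mathrm{Exp}_w(v)$ for the exponential map, which is $w+v$ in $\mathbb R^d$. Logarithms are in base 2, and $T=2^m\ge2$. The payoffs are fixed in advance. For a set $I$ of rounds, let $F_I=|I|^{-1}\sum_{t\in I}f_t$.

**Assumption 1 (benign sequence).** For some $\kappa\ge1$ and a known point $o$:

1. each $f_t$ is $C^2$, with $\|\nabla^2f_t\|\le1$;
2. $f_t\le1$ everywhere, and $f_t(o)\ge0$;
3. for every interval $I$, the function $F=F_I$ satisfies, at every $w$,
$$\sup F-F(w)\le\sqrt\kappa\,\|\nabla F(w)\|+\kappa\|\nabla F(w)\|^2.\tag{1}$$

Items 1 and 2 say that $1-f_t$ is a smooth nonnegative loss, and fix its scale. Inequality (1) follows from either gradient domination (first term) or the Polyak–Łojasiewicz inequality (second term). It is imposed on averages because the comparator maximizes an average.

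Items 1 and 2 imply, for any average $F$ of payoffs,
$$F(\mathrm{Exp}_wv)\ge F(w)+\langle\nabla F(w),v\rangle-\tfrac12\|v\|^2,\qquad\|\nabla F(w)\|^2\le2(1-F(w)).\tag{2}$$
The second inequality follows from the first with $v=\nabla F(w)$.

**Connection with offline and i.i.d. models.** By (1), a point with optimality gap $e\le1$ has gradient norm at least $e/(2\sqrt\kappa)$. A unit gradient step reduces the gap by at least $e^2/(8\kappa)$, so $n$ steps from $o$ leave a gap of at most $8\kappa/n$.

Suppose instead that the payoffs are i.i.d., with a mean $F$ satisfying (1), and run online gradient ascent with step $\eta=T^{-1/2}$. By (2), $b_t=\mathbb E[1-F(w_t)]$ obeys
$$b_{t+1}\le(1+\eta^2)b_t-\eta\,\mathbb E\|\nabla F(w_t)\|^2.$$
Hence $b_t\le3$ and $\sum_t\mathbb E\|\nabla F(w_t)\|^2\le4\sqrt T$. The expected regret against any fixed point is then $O(\sqrt\kappa\,T^{3/4}+\kappa\sqrt T)$.

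### 2.2 Algorithm and regret bounds

Halve $\{1,\dots,T\}$ repeatedly to obtain a binary tree of *blocks*, of depths $0,\dots,m$. Our algorithm assigns to each block $I$ a point $w_I$, computed before $I$ begins.

**Algorithm 1 (Dyadic gradient ascent).**

1. Assign $o$ to the root.
2. If $I$ has first half $I_1$ and second half $I_2$, set
$$w_{I_1}=w_I,\qquad w_{I_2}=\mathrm{Exp}_{w_I}\big(\tfrac15\nabla F_{I_1}(w_I)\big).$$
3. On round $t$, draw $j$ uniformly from $\{\lfloor m/2\rfloor,\dots,m-1\}$, and predict the point of the depth-$j$ block containing $t$.

The algorithm keeps one point and one running gradient sum per depth. It stores $O(d\log T)$ numbers, evaluates at most $\log T$ gradients per round, and does not need to know $\kappa$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 has expected regret at most $172\,\kappa T/\log T$.*

Always predicting $o$ has regret at most $T$. Our main result is that the better of these two bounds is optimal.

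Call a randomized learner an *$N$-query algorithm* if it accesses the payoffs through at most $N\ge1$ queries in total. A query names any past payoff and any point, and returns the value and all derivatives that exist there. Memory and computation are unrestricted.

**Theorem 2.** *There are absolute constants $\kappa_0,C,c>0$ with the following property. Let $\kappa\ge\kappa_0$ and $d\ge C\log^2T\cdot\log(NT)$. For every $N$-query algorithm there is a sequence on $\mathbb R^d$, satisfying Assumption 1, on which*
$$\mathbb E[\mathrm{regret}]\ge c\,T\min\{1,\kappa/\log T\}.$$
*The payoffs have a common global maximizer of norm $O(1)$, every convex combination of them satisfies (1), and their third derivatives are $O(\log T)$.*

For example, with $\kappa=\Theta(d^{1/3})$, regret stays linear for $2^{\Omega(d^{1/3})}$ rounds, even with $2^{\Omega(d^{1/3})}$ queries per round. The obstacle is computational: exponential weights over a net of a ball has regret $O(\sqrt{dT\log T})$ on the same sequences.

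The lower bound persists outside the query model.

**Theorem 3.** *Assume that injective one-way functions exist. Fix integers $\kappa\ge\kappa_0$ and $k\ge1$. Let $d$ range over squares of primes, and let $T=2^{\lceil k\log d\rceil}$. There is an efficiently samplable distribution over sequences with the properties in Theorem 2, such that each $f_t$ comes with a program computing it and its first two derivatives in time polynomial in $T$, the input length and the number of bits of precision.*

*Every $\mathrm{poly}(T)$-time learner that receives the program for $f_t$ after predicting $w_t$ has expected regret at least $cT\min\{1,\kappa/\log T\}$ for all large $d$.*

#### 2.2.1 Landscapes with saddle points

PCA and other factorized problems have saddle points, so they violate (1). Write $\lambda_F(w)=\max\{0,\lambda_{\max}(\nabla^2F(w))\}$.

**Assumption 2.** Items 1 and 2 of Assumption 1 hold. The third derivatives of each $f_t$ along unit-speed geodesics are bounded by $\rho\ge1$ in absolute value. For some $\epsilon,\beta,\kappa\ge0$, every interval average $F$ satisfies
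$$\sup F-F(w)\le\epsilon+\sqrt\kappa\,\|\nabla F(w)\|+\kappa\|\nabla F(w)\|^2+\beta\lambda_F(w).$$

The usual strict saddle condition says that $\|\nabla F(w)\|\le\theta$ and $\lambda_F(w)\le\theta$ imply $\epsilon$-optimality. For payoffs in $[0,1]$, it gives the last inequality with $\sqrt\kappa=\beta=1/\theta$.

To leave saddle points we run online PCA on the Hessians, using the following result.

**Fact 1 ([5, Theorem 1]).** *Let $n,K\ge2$, and let $0\preceq Y_1,\dots,Y_K\preceq\mathrm{Id}_n$ be fixed in advance. Oja's algorithm, with random initialization and a suitable random step size, predicts unit vectors $z_i$ satisfying*
$$\mathbb E\sum_iz_i^\top Y_iz_i\ge\lambda_{\max}\Big(\sum_iY_i\Big)-C_0\sqrt{K\log n\log K},$$
*where $C_0$ is absolute. It stores $O(n)$ numbers and uses only the products $Y_iz_i$.*

Let $K\ge2$ be the least power of two for which both
$$\eta:=K^{-1/2}\quad\text{and}\quad\zeta:=2C_0\sqrt{\log(d+1)\log K/K}$$
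are at most $1/\log T$. Assume $T\ge K$, and put
$$D=\lfloor\log T/\log K\rfloor=\Omega\big(\log T/\log\log(4dT)\big),\qquad\tau=(\rho D)^{-1/3}.$$

**Algorithm 2 (Multiscale ascent with curvature steps).** Use the $K$-ary tree of blocks of depth $D$, and assign $o$ to the root. When an internal block $I$ with children $I_1,\dots,I_K$ begins, choose one of the following rules by a fair coin. Set $w_{I_i}=\mathrm{Exp}_{w_I}(v_i)$.

- *Gradient rule:* $v_1=0$ and $v_{i+1}=v_i+\eta(\nabla F_{I_i}(w_I)-v_i)$.
- *Curvature rule:* run a fresh copy of Fact 1 in dimension $d+1$, on $Y_i=\frac12(\mathrm{Id}+\nabla^2F_{I_i}(w_I)\oplus0)$. Let $u_i$ consist of the first $d$ coordinates of $z_i$, and set $v_i=\pm\tau u_i$ with a fresh random sign.

On each round, predict the point of the current block at a uniformly random depth in $\{0,\dots,D-1\}$.

**Theorem 4.** *Under Assumption 2, Algorithm 2 satisfies*
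$$\frac{\mathbb E[\mathrm{regret}]}T\le\epsilon+O\Big(\sqrt{\kappa/D}+\kappa/D+\beta\rho^{2/3}D^{-1/3}\Big).$$
*It stores $O(d\log T)$ numbers and uses at most $\log T$ gradients or Hessian–vector products per round.*

The next lemma gives an example. It covers norm-constrained networks with quadratic activations, and factorized positive semidefinite matrix completion, under smooth convex losses.

**Lemma 1.** *Let $F(W)=\phi(WW^\top)$ on the unit Frobenius sphere of $\mathbb R^{n\times k}$, with $k\ge4$. Suppose that on the unit-trace positive semidefinite matrices, $\phi$ is concave and its first three derivatives are bounded by 1 with respect to the trace norm. Then $\sup F-F(W)\le16/k+\lambda_F(W)$.*

This class is closed under averaging, and its first three geodesic derivatives are $O(1)$. After shifting and rescaling the payoffs, Theorem 4 applies with $\epsilon=O(1/k)$ and $\beta,\kappa,\rho=O(1)$.

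## 3 Analysis

The proofs use three ideas.

1. If the points at one depth are far from stationary for their own blocks, then the next depth earns more. The payoff is bounded, so this cannot happen at many depths.
2. In the lower bound, the maximizers of $f_t$ lie along hidden directions that earlier payoffs do not reveal.
3. We build the hard payoffs so that, at each point, a *single* direction of constant length improves every payoff in proportion to its optimality gap. This condition is linear in the payoff, so it passes to all mixtures.

For the upper bounds, let $I(j)$ be the depth-$j$ block containing a uniformly random round. Define
$$V_j=\mathbb E\,F_{I(j)}(w_{I(j)}),\qquad a_j=\mathbb E\|\nabla F_{I(j)}(w_{I(j)})\|^2,\qquad V^*=\sup F_{\{1,\dots,T\}}.$$
Predicting at depth $j$ has expected average regret
$$V^*-V_j\le\mathbb E\big[\sup F_{I(j)}-F_{I(j)}(w_{I(j)})\big].\tag{3}$$

### 3.1 Convergence of Algorithm 1

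**Lemma 2.** *Algorithm 1 satisfies $V_{j+1}-V_j\ge\frac15a_j-\frac3{20}a_{j+1}$.*

*Proof.* Fix a block $I$ with halves $I_1,I_2$, and put $\gamma=1/5$. Write
$$g_i=\nabla F_{I_i}(w_I),\qquad g=\tfrac12(g_1+g_2),\qquad g_2'=\nabla F_{I_2}(w_{I_2}).$$
Smoothness gives $\|g_2\|\le\|g_2'\|+\gamma\|g_1\|$, so $\|g_2\|^2\le(1+\gamma)(\|g_2'\|^2+\gamma\|g_1\|^2)$. Also $\langle g_1,g_2\rangle=2\|g\|^2-\frac12(\|g_1\|^2+\|g_2\|^2)$. By (2),
$$\begin{aligned}F_{I_2}(w_{I_2})-F_{I_2}(w_I)&\ge\gamma\langle g_1,g_2\rangle-\tfrac{\gamma^2}2\|g_1\|^2\\&\ge\gamma\Big(2\|g\|^2-(1+\gamma)^2\,\frac{\|g_1\|^2+\|g_2'\|^2}2\Big).\end{aligned}$$
The payoff on $I_1$ is unchanged. Divide by two, average over $I$, and use $(1+\gamma)^2\le3/2$. ∎

*Proof of Theorem 1.* Let $e_j=V^*-V_j-\frac3{20}a_j$. Then $e_0\le1$, and Lemma 2 gives $e_{j+1}\le e_j-a_j/20$.

By (1), (3) and Jensen's inequality, $e_j\le\sqrt{\kappa a_j}+\kappa a_j$. If $e_j>0$, then since $e_j\le1$ we get $\sqrt{\kappa a_j}\ge e_j/2$, and so $e_{j+1}\le e_j-e_j^2/(80\kappa)$. While the sequence is positive, its reciprocal grows by at least $1/(80\kappa)$ per step. Hence $e_j\le80\kappa/(j+1)$ for all $j$.

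Next, $V^*-V_j\le e_j+3(e_j-e_{j+1})$. By (2), $e_m\ge V^*-V_m-\frac3{10}(1-V_m)\ge-1$. Averaging over $\lfloor m/2\rfloor\le j<m$ bounds the expected average regret by $160\kappa/m+12/m$. ∎

### 3.2 Convergence of Algorithm 2

Put $b_j=\mathbb E\,\lambda_{F_{I(j)}}(w_{I(j)})$.

**Lemma 3.** *Algorithm 2 satisfies*
$$V_{j+1}-V_j\ge\frac{a_j+\tau^2b_j}4-\frac5{2D}(1-V_j)-\frac1{3D}.$$

*Proof.* Fix a block $I$ and condition on $w=w_I$. We bound the gain $\frac1K\sum_iF_{I_i}(w_{I_i})-F_I(w)$ under each rule.

Let $g_i=\nabla F_{I_i}(w)$, with mean $g$. The gradient rule is online gradient ascent on the concave functions $p_i(v)=\langle g_i,v\rangle-\frac12\|v\|^2$. Its standard bound [20], with comparator $g$, is
$$\sum_ip_i(v_i)\ge\frac K2\|g\|^2-\frac{\|g\|^2}{2\eta}-\frac\eta2\sum_i\|g_i-v_i\|^2.$$
Summing $\|v_{i+1}\|^2\le(1-\eta)\|v_i\|^2+\eta\|g_i\|^2$ gives $\sum\|v_i\|^2\le\sum\|g_i\|^2$. Thus, by (2), $\sum\|g_i-v_i\|^2\le8K(1-F_I(w))$. Using (2) again, the gain is at least
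$$\tfrac12\|g\|^2-5\eta(1-F_I(w)).$$

Under the curvature rule the matrices $Y_i$ are fixed by the conditioning. Fact 1 gives
$$\frac1K\,\mathbb E\sum_i\nabla^2F_{I_i}(w)[u_i,u_i]\ge\lambda_{F_I}(w)-\zeta.$$
The random signs cancel the linear Taylor terms. The expected gain is therefore at least $\frac{\tau^2}2(\lambda_{F_I}(w)-\zeta)-\rho\tau^3/6$.

Average the two bounds, using $\eta,\zeta\le1/D$, $\tau\le1$ and $\rho\tau^3=1/D$. ∎

*Proof of Theorem 4.* By Lemma 3, $1-V_j\le\frac43e^{5/2}$ for all $j\le D$. Summing the lemma and using $V_D-V_0\le1$ gives $\sum_{j<D}(a_j+\tau^2b_j)=O(1)$. So the mean of the $a_j$ is $O(1/D)$, and that of the $b_j$ is $O(\rho^{2/3}D^{-1/3})$. Apply (3), Assumption 2 and Jensen's inequality.

Each depth stores $O(1)$ vectors and accumulates one gradient or Hessian–vector product per round. ∎

### 3.3 A hard benign sequence

We first construct functions of at most $4T$ coordinates, and then embed them in low dimension.

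Fix three piecewise polynomial $C^3$ functions on $\mathbb R$:

- $q$ vanishes on $(-\infty,1]$, has $0\le q''\le2$, and has $q''=2$ on $[2,\infty)$.
- $h$ is concave and nondecreasing, has $h(s)=s$ for $s\le1$, and equals a constant $h_\infty\in[1,2]$ on $[2,\infty)$.
- $\Phi$ has $\Phi(-5)=0$ and $0\le\Phi'\le1$, with $\Phi'=1$ on $[-4,4]$ and $\Phi'=0$ outside $[-5,5]$.

Let $\Psi=h\circ q$. These definitions give, for all $s$,
$$\begin{gathered}0\le q'(s)\le2\max\{s,0\},\qquad q'(s)^2\le4q(s),\qquad q(s)\le\min\{s^2,sq'(s)\},\\0\le\Psi\le\min\{2,q\},\quad0\le\Psi'\le q',\quad s\Psi'(s)\le32,\quad0\le\Phi\le10,\quad|s\Phi'(s)|\le5.\end{gathered}$$
For $s\ge4$ we also have $q'(s)\ge s$, $q(s)\ge(s-2)^2$ and $\Psi(s)\ge1$.

Return to the binary tree of blocks. Each non-root block $I$ has a *gate* coordinate $y_I$, whose *date* is $\min I$. If $\max I<T$, it also has an *exit* coordinate $r_I$, whose date is $\max I+1$. Let $z=(z_c)_{c\in\mathcal C}$ be the vector of all these coordinates, so $|\mathcal C|\le4T$.

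Write $I^-$ for the parent of $I$, and $I<t$ for $\max I<t$. Interpret $\Psi(y_{\rm root})$ as the constant 1. Define
$$\begin{aligned}Q_t(z)&=\sum_{c:\ \mathrm{date}(c)\ge t}q(z_c),\\A_t(z)&=\sum_{I\ni t,\ I\ne\mathrm{root}}\Psi(y_{I^-})\Phi(y_I),\\P_t(z)&=\sum_{I<t}\big(30q(y_I)-\Psi(y_I)\Phi(r_I)\big)+\sum_cq(-z_c).\end{aligned}$$
The main reward is $Q_t$. The term $A_t$ guides gradient ascent down the tree towards round $t$. The penalty $P_t$ guides it out of blocks that have already ended.

**Lemma 4.** *For all $z$ and $t$,*
$$0\le A_t\le20m,\qquad\langle\nabla A_t,z\rangle\le330m,\qquad\langle\nabla P_t,z\rangle\ge P_t/2\ge0.$$

*Proof.* The sum $A_t$ has $m$ terms. Each is at most 20 and contributes at most $32\cdot10+2\cdot5$ to $\langle\nabla A_t,z\rangle$.

A term of the first sum in $P_t$ lies in $[0,30q(y_I)]$. It contributes at least $20y_Iq'(y_I)-5q(y_I)\ge15q(y_I)$ to $\langle\nabla P_t,z\rangle$. For the second sum, use $sq'(s)\ge q(s)$. ∎

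The next lemma is the core of the construction: four coordinates suffice to improve all $T$ functions at once. Let $C_1=5\cdot300^3$.

**Lemma 5.** *For every $z$ there is a vector $v$, with $\|v\|_1\le C_1$ and $\langle v,z\rangle\le C_1$, such that for all $t$ and all $\theta\in[0,1]$,*
$$\langle\theta\nabla Q_t+\nabla A_t-\nabla P_t,\ v\rangle\ge\theta.\tag{4}$$

*Proof.* We choose $v\ge0$. The only negative contributions to (4) are then the terms $-30q'(y_I)$, weighted by $v$, for gates of blocks $I<t$.

If some $z_c\le-4$, take the $c$-th basis vector. It has no negative contribution, and $q(-z_c)$ contributes at least 4.

Otherwise, call $c$ *active* if $z_c\ge4$. Every inactive coordinate has $\Phi'(z_c)=1$ and $30q'(z_c)\le240$. Let $c^*$ be an active coordinate with the latest date $J$. If there is none, set $J=0$. Let $I$ be the smallest block containing $J$ whose gate is active, or the root if there is no such block. Then $\Psi(y_I)\ge1$.

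Give $v$ the following entries, omitting coordinates that do not exist:

- $1/z_{c^*}$ at $c^*$;
- $300$ at the gate of the first half of $I$, unless this half ends before $J$;
- $300^2$ at the gate of the second half of $I$;
- $300^3$ at the exit $r_I$.

The last three coordinates are inactive. Indeed, each either has a date after $J$, or is the gate of a smaller block containing $J$. The bounds on $\|v\|_1$ and $\langle v,z\rangle$ follow.

If $t\le J$, no gate in the support of $v$ belongs to a block ending before $t$. The coordinate $c^*$ contributes at least $\theta q'(z_{c^*})/z_{c^*}\ge\theta$ through $Q_t$.

If $t>J$, the negative contribution of $c^*$ is at most 60 in magnitude. There are three cases.

- If $t$ is in the first half of $I$, then $A_t$ contributes at least 300, and the total is at least $300-60$.
- If $t$ is in the second half, then $A_t$ contributes at least $300^2$, and the total is at least $300^2-240\cdot300-60$.
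- If $I<t$, then the term $\Psi(y_I)\Phi(r_I)$ contributes at least $300^3$, and the total is at least $300^3-240(300+300^2)-60$.

All three totals exceed 1. ∎

We now embed the construction. Set
$$M=1000m,\qquad R=128C_1\sqrt M,\qquad\alpha=2C_1/R^2,\qquad\xi=1/(C_2R^2).$$
Here $C_2\ge1000$ is an absolute constant chosen below. Note that $c_0:=\alpha M\le1/2$ is also an absolute constant. Call a family of unit vectors *incoherent* if its pairwise inner products are at most $\xi$ in absolute value.

**Lemma 6.** *Any set $S$ of at most $1/\xi$ members of an incoherent family satisfies $\sum_{a\in S}\langle a,x\rangle^2\le2\|x\|^2$. If $\|x\|\le8R$, at most $128R^2$ members of the family have $|\langle a,x\rangle|\ge1$.*

*Proof.* By Gershgorin's theorem the Gram matrix of $S$ has norm at most 2. If the second claim failed, $\lfloor128R^2\rfloor+1$ such members would contradict the first. ∎

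Take an incoherent family $(a_c)_{c\in\mathcal C}$ in $\mathbb R^d$, and put $z(x)=(\langle a_c,x\rangle)_c$. Let $\sigma(x)=4R\,h(\|x\|/4R)\,x/\|x\|$, with $\sigma(0)=0$. This map is the identity on the ball of radius $4R$, and always has norm at most $8R$. Define
$$\begin{gathered}G_t=4M\,h(Q_t/4M)+A_t-P_t,\qquad\varphi_t(x)=M\,h\big(G_t(z(\sigma(x)))/M\big),\\\Gamma(x)=\Lambda R^2q(\|x\|/R),\qquad\psi_t=\varphi_t-\Gamma,\end{gathered}$$
where $\Lambda\ge1$ is an absolute constant chosen below. Say that $x$ *hits* $c$ if $|\langle a_c,\sigma(x)\rangle|\ge1$.

**Lemma 7.** *For suitable $C_2$ and $\Lambda$, the following hold with absolute implied constants.*

*(a) The second and third derivatives of $\psi_t$ have operator norm $O(1)$.*

*(b) $\psi_t(0)\ge0$, and all the $\psi_t$ attain their maximum $Mh_\infty$ at a common point of norm at most $R$.*

*(c) If $x$ hits no coordinate of date at least $t$, then $\psi_t(x)\le M/50$.*

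*(d) Replacing $a_c$ by zero, for any set of coordinates of date after $t$ that $x$ does not hit, leaves $\psi_t$ unchanged near $x$.*

*(e) Every convex combination $\psi$ of the $\psi_t$ satisfies*
$$Mh_\infty-\psi(x)=O\big(m\|\nabla\psi(x)\|+\|\nabla\psi(x)\|^2\big).$$

*Proof.* (a) Fix $x$ with $\|x\|\le8R$. Let $S$ consist of the coordinates with $|z_c(x)|\ge1$, the exits and child gates of the gates among them, and the two child gates of the root. By Lemma 6, $|S|\le512R^2+2\le1/\xi$. So the map $x\mapsto z_S(x)$ has norm at most $\sqrt2$.

Near $x$, the nonvanishing terms of $Q_t,A_t,P_t$ involve only coordinates in $S$. Each term involves at most two coordinates, and each coordinate occurs in $O(1)$ terms. The first partial derivative in $z_c$ is $O(1+|z_c|)$, and the second and third derivatives of each term are $O(1)$.

Consequently, as functions of $x$, the three sums have value $O(R^2)$, gradient $O(R)$, and second and third derivatives $O(1)$. Their gradients in $z$ have $\ell_1$ norm $O(R^2)$. None of these constants depends on $C_2$.

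By the chain rule, the bounds in $x$ survive composition with $s\mapsto M'h(s/M')$ for $M'=\Theta(R^2)$. They also survive composition with $\sigma$, whose $i$-th derivative is $O(R^{1-i})$ for $i\le3$. They therefore hold for $\varphi_t$ on all of $\mathbb R^d$. Choose $\Lambda$ so that $\|\nabla\varphi_t\|\le\Lambda R$. The second and third derivatives of $\Gamma$ are $O(1)$, which proves (a).

(b) We have $G_t(0)=A_t(0)\ge0$, and $\psi_t\le Mh_\infty$ everywhere. Let $c$ be the gate of the block $\{T\}$, and let $x^*=(2+2\sqrt M)a_c$. All other coordinates of $z(x^*)$ have magnitude below 1. Hence $P_t=0$ and $Q_t\ge4M$ for every $t$. It follows that $G_t\ge4M$ and $\psi_t(x^*)=Mh_\infty$.

(c) Here $Q_t=0$, so $\psi_t\le A_t\le20m=M/50$.

(d) A coordinate of date after $t$ enters $G_t$ only through $q(z_c)$ and $q(-z_c)$. Both vanish when $|z_c|<1$.

(e) If $\|x\|>4R$, then $\|\nabla\Gamma(x)\|\ge\Lambda\|x\|$, and so $\|\nabla\psi(x)\|\ge\frac34\|x\|$. The optimality gap is $O(\|x\|^2)$, and the claim follows.

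Now let $\|x\|\le4R$ and $z=z(x)$. Take $v$ from Lemma 5, and set
$$u=\sum_cv_ca_c-\alpha x.$$
This vector has norm $O(1)$ and does not depend on $t$. We will show that
$$Mh_\infty-\psi_t(x)\le C'm\,\langle\nabla\psi_t(x),u\rangle\quad\text{for every }t,\tag{5}$$
with $C'$ absolute. Averaging (5) and applying Cauchy–Schwarz then proves (e).

Fix $t$ and let $\theta=h'(Q_t/4M)\in[0,1]$, so that $\nabla G_t=\theta\nabla Q_t+\nabla A_t-\nabla P_t$. If $\theta>0$, then $Q_t<8M$, and
$$\alpha\langle\nabla Q_t,z\rangle\le2\alpha\sqrt{Q_t}\,\|z_S\|\le32\alpha R\sqrt M=\tfrac12.$$

By incoherence, $z(u)$ differs from $v-\alpha z$ by at most $C_1\xi$ in each coordinate. This changes the inner product with $\nabla G_t$ by $O(R^2\xi)=O(1/C_2)$. Choose $C_2$ so that the change is at most $c_0/6$. Lemmas 4 and 5 now give
$$\langle\nabla G_t,z(u)\rangle\ge\frac\theta2+\frac{\alpha P_t}2-330\alpha m-\frac{c_0}6\ge\frac\theta2+\frac{\alpha P_t}2-\frac{c_0}2.$$

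Suppose $G_t<2M$. If $Q_t\le4M$, then $\theta=1$. If $Q_t>4M$, then $P_t>2M$. In both cases the last expression is at least $c_0/2$. By concavity of $h$ and the bound $G_t\ge-P_t\ge-O(m)$,
$$Mh_\infty-\varphi_t(x)\le h'(G_t/M)(2M-G_t)\le O(m)\,\langle\nabla\varphi_t(x),u\rangle.\tag{6}$$
If $G_t\ge2M$, all three expressions in (6) vanish.

It remains to treat $\Gamma$, which vanishes together with its gradient for $\|x\|\le R$. For $\|x\|>R$ we have $\langle u,x\rangle\le C_1-\alpha\|x\|^2\le-\frac\alpha2\|x\|^2$. Since $sq'(s)\ge q(s)$, this gives $-\langle\nabla\Gamma(x),u\rangle\ge\frac\alpha2\Gamma(x)$. As $1/\alpha=O(m)$, combining this with (6) proves (5). ∎

### 3.4 Proofs of the lower bounds

*Proof of Theorem 2.* Let $C_3$ bound the derivatives in Lemma 7(a). For $\delta\in(0,1]$, set
$$f_t(w)=\frac\delta{2M}\psi_t(\mu w),\qquad\mu^2=\frac{2M}{C_3\delta}.$$
Items 1 and 2 of Assumption 1 hold with $o=0$. The third derivatives are at most $\mu$, and the common maximizer has norm at most $R/\mu=O(1)$.

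By Lemma 7(e), there is an absolute constant $\kappa_0\ge1$ such that every convex combination $F$ of the $f_t$ satisfies
$$\sup F-F(w)\le\sqrt{\kappa_0m\delta}\,\|\nabla F(w)\|+\kappa_0\|\nabla F(w)\|^2.$$
Choose $\delta=\min\{1,\kappa/(\kappa_0m)\}$. Then (1) holds. Also $\delta\ge1/m$, so $\mu=O(m)$.

Every round contributes nonnegative regret. By Lemma 7(c), round $t$ contributes at least $\delta/4$ unless $\mu w_t$ hits a coordinate of date at least $t$.

We now hide the coordinates. Let $\ell=\lceil\log(256R^2(N+T))\rceil$. Fix an incoherent family $(a_{c,s})$, indexed by $c\in\mathcal C$ and $s\in\{0,1\}^\ell$. By Hoeffding's inequality and a union bound, normalized random sign vectors provide one whenever $d$ exceeds a constant times $\xi^{-2}(m+\ell)$. This is guaranteed by the hypothesis on $d$. Draw independent uniform *keys* $s_c$, and use $a_c=a_{c,s_c}$.

Let *stage $t$* consist of the queries made while exactly $f_1,\dots,f_{t-1}$ are available, together with the prediction $w_t$. Consider a modified run, limited to $N$ queries, in which stage-$t$ queries are answered with $a_c$ replaced by zero for all dates at least $t$. The points chosen in stage $t$ of this run are independent of the keys with those dates.

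By Lemma 6, applied to the whole family $(a_{c,s})$, each such point, multiplied by $\mu$, hits a coordinate of date at least $t$ with probability at most $128R^22^{-\ell}$. There are at most $N+T$ points. So with probability at least $1/2$ no such hit occurs in any stage.

On this event, Lemma 7(d) and induction over the queries show that the real and modified runs coincide. The expected regret is therefore at least $\delta T/8$. Some fixed choice of keys attains this bound. ∎

For Theorem 3 we use an incoherent family that can be decoded efficiently.

**Fact 2 ([12]).** *Given $L$ distinct points in $\mathbb F_n^2$, one can list, in time $\mathrm{poly}(L,n)$, all polynomials of degree at most $\Delta$ whose graphs contain more than $\sqrt{\Delta L}$ of the points.*

*Proof of Theorem 3.* Write $d=n^2$, so that $m$ and $R^2$ are $O(\log n)$. Use keys of length $\ell=\lfloor\sqrt n\rfloor$. Encode the bits of $(c,s)$ as the coefficients of a polynomial over $\mathbb F_n$, of degree at most $\Delta=\ell+m+2$. Let $a_{c,s}\in\mathbb R^{n^2}$ be $n^{-1/2}$ times the indicator vector of its graph. Distinct vectors have inner product in $[0,\Delta/n]$, so the family is incoherent for large $n$. Define $f_t$ from uniform keys as above.

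*Decoding.* Given $x'$ with $\|x'\|\le9R$, we can efficiently list all $(c,s)$ with $|\langle a_{c,s},x'\rangle|\ge1/2$. Call an entry of $x'$ heavy if its magnitude is at least $1/(4\sqrt n)$. There are $L=O(nR^2)$ heavy entries, and the other entries contribute at most $1/4$ to the inner product. By Cauchy–Schwarz, the graph must contain $\Omega(n/R^2)$ heavy entries. For large $n$ this exceeds $\sqrt{\Delta L}=O(n^{3/4}R)$, so Fact 2 applies.

Taking for $x'$ a rational vector within distance $1/2$ of $\sigma(\mu w)$, we obtain a list that contains $(c,s_c)$ for every $c$ hit by $\mu w$.

*The programs.* Let $\pi$ be an injective one-way function. The program for $f_t$ contains all the images $\pi(s_c)$, and the keys of date at most $t$. On input $w$, it decodes as above and keeps the pairs with $\pi(s)=\pi(s_c)$. By injectivity these are true keys, and they include those of all hit coordinates. By Lemma 7(d), the vectors still unknown can be replaced by zero. The program then evaluates the explicit formula for $f_t$ or its derivatives.

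*Hardness.* Suppose that, with probability at least $1/2$, some $\mu w_t$ hits a coordinate of date at least $t$. To invert $\pi$, choose $c$ uniformly, use the challenge as $\pi(s_c)$, and sample all other keys. Run the learner up to its prediction in round $\mathrm{date}(c)$. The programs needed for this do not contain $s_c$. Decoding all the predictions recovers $s_c$ with probability at least $1/(8T)$.

Since $T=\mathrm{poly}(\ell)$, one-wayness allows this for only finitely many $d$. For all other $d$, the expected regret is at least $\delta T/8$. ∎

### 3.5 Proof of Lemma 1

The argument is a quantitative form of the rank-deficiency argument of [15]. Let
$$X=WW^\top,\qquad Z=\nabla\phi(X)-\langle\nabla\phi(X),X\rangle\,\mathrm{Id}.$$
Let $u$ be a unit top eigenvector of $Z$, with eigenvalue $\lambda$. By concavity, $0\le\sup F-F(W)\le\lambda$.

Since $\|W\|_F=1$, there is a unit $b\in\mathbb R^k$ with $\|Wb\|\le k^{-1/2}$. Put $s=u^\top Wb$ and $U=ub^\top-sW$. Then $U$ is tangent at $W$, and $\|U\|_F\le1$. Since $\langle W,ZW\rangle=0$, we have $\langle U,ZU\rangle=\lambda(1-2s^2)$.

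The matrix $E=WU^\top+UW^\top$ has trace norm at most $4/\sqrt k$. Differentiating twice along the geodesic in direction $U$ gives
$$\nabla^2F(W)[U,U]=2\langle U,ZU\rangle+\nabla^2\phi(X)[E,E]\ge2\lambda(1-2/k)-16/k\ge\lambda-16/k.$$
Hence $\lambda\le\lambda_F(W)+16/k$. ∎

## 4 Discussion

A benign landscape suffices for sublinear regret with nearly linear memory, with no warm start and no stochastic assumption. For gradient-dominated payoffs we determined the optimal rate up to constants, and it is exponentially slower than the offline and i.i.d. rates. Polynomial regret bounds must therefore use more: the algebra of a specific problem, as in [5], or a restriction on the data, as in the semi-adversarial model of [8].

Several questions remain. The sequences of Theorem 2 satisfy Assumption 2 with $\epsilon=\beta=0$ and $\rho=O(\log T)$, so the rate in Theorem 4 cannot be made polynomial, but we have not determined its exact power of $\log T$. Our algorithms keep up to $\log T$ iterates, and we do not know whether a single iterate with a random step size attains the bound of Theorem 1. Finally, the hard payoffs were built for this purpose. It would be valuable to know whether the same gap occurs for a standard network architecture.

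## References

[1] N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. COLT 2019.

[2] M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174.

[3] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373.

[4] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SIAM J. Comput., 1994.

[5] G. Buzaglo, D. Garber, E. Hazan, O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[7] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. arXiv:2310.19786.

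[8] D. Garber. On the regret minimization of nonconvex online gradient ascent for online PCA. COLT 2019.

[9] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT 2015.

[10] R. Ge, J. Lee, T. Ma. Matrix completion has no spurious local minimum. NeurIPS 2016.

[11] U. Ghai, Z. Lu, E. Hazan. Non-convex online learning via algorithmic equivalence. NeurIPS 2022.

[12] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory, 1999.

[13] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.

[14] E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. ICML 2017.

[15] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim., 2010.

[16] M. Pedramfar, R. Khanna, C. J. Quinn, V. Aggarwal. Tilted convexity and an exact offline-online separation. arXiv:2611.03472.

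[17] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. arXiv:2310.19647.

[18] A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT 2020.

[19] Z. Zheng. Linear regret for Oja's algorithm under oblivious rank-one rewards. arXiv:2612.14446.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
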